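# How Much Randomness Does a Noise-Unconditional Sampler Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

When a noise-prediction network is not told the noise level, the deterministic DDIM sampler fails while the stochastic DDPM sampler still works. We ask whether there is a threshold between them, and show that it lies exactly at DDPM. Let $\lambda$ be the usual stochasticity parameter, with $\lambda=0$ for DDIM and $\lambda=1$ for DDPM. For a single data point in dimension $d$, we determine how much noise is left in the output. For $\lambda<1$, half of the samples keep a fraction of order $d^{-1/(2-2\lambda^2)}$ of the initial noise. At $\lambda=1$ the fraction is $\exp(-\Theta(d^{1/3}))$, and for $\lambda>1$ it is $\exp(-e^{\Theta(d)})$. The same threshold holds for every distribution of sufficiently low doubling dimension. Its cause is an exact symmetry $\lambda\leftrightarrow1/\lambda$ that appears when noise conditioning is removed. The symmetry also shows how to stabilize any sampler with $0<\lambda<1$ without injecting more noise.

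## 1. Introduction

A diffusion sampler uses the scheduled noise level twice: as an input to the network, and to set the size of each step. Sun et al. (2025) removed the first use and found that most models tolerate it. The exception was DDIM, whose CIFAR-10 FID rose from 3.99 to 40.90. The damage shrank steadily as they raised the stochasticity $\lambda$ from 0 to 1, and they suggested that independent noise injections let errors cancel.

Their experiment ends at $\lambda=1$, the conventional end of the range. With noise conditioning, every $\lambda\ge0$ gives an exact sampler in continuous time, so this value plays no special role. We ask: *without noise conditioning, is there a critical amount of stochasticity, and where is it?*

There is, and it is $\lambda=1$. The network responds to the noise actually present in the sample, while the steps still follow the schedule. The ratio of the actual level to the scheduled level has two equilibria, $1$ and $\lambda^2$, and only the smaller is stable. The sampler starts at $1$. For a single data point, this gives three regimes.

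| Sampler | Equilibrium at 1 | Fraction of the initial noise that remains |
|---|---|---|
| $0\le\lambda<1$ | unstable | of order $d^{-1/(2-2\lambda^2)}$, for half of the samples |
| $\lambda=1$ (DDPM) | degenerate | $\exp(-\Theta(d^{1/3}))$ |
| $\lambda>1$ | stable | $\exp(-e^{\Theta(d)})$ |

We find the limit law or the exact rate in each regime. We then show that on low-dimensional data, the output is close to a correct sample plus an independent copy of the single-point error, even when the sampler is unstable. The three regimes also occur with the variance-preserving inputs of Sun et al., in the single-point setting of their analysis.

Our theorems concern the exact regression target and the small-step limit of the sampler.

## 2. Related Work

**Noise-Unconditional Models.** Song & Ermon (2020) used an unconditional noise predictor within annealed Langevin dynamics. Sun et al. (2025) introduced the effective target used here and bounded the accumulated sampling error from above. Helbling et al. (2026) and Shen (2026) study when one sample reveals its noise level.

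Two works are closest to ours. Kadkhodaie et al. (2026) prove that a blind $x$-predictor samples accurately when $d$ exceeds roughly the cube of an intrinsic dimension. They derive an equation for the implicit noise level, which in their setting is linear and stable. Sahraee-Ardakan et al. (2026) argue from a diverging gain that blind noise prediction is structurally unstable. We show that its stability depends on the sampler, locate the threshold, and quantify the error on both sides. We know of no earlier theorem describing the output of DDIM or DDPM with a blind noise predictor.

**Stochastic and Deterministic Samplers.** For conditional networks, Karras et al. (2022) interpret stochasticity as a Langevin correction, and Ashiq et al. (2026) show that it reduces interpolation between modes. Permenter & Yuan (2024) treat the distance to the data as the true noise level. Abuduweili et al. (2024) learn a correction for its departure from the schedule.

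**Small-Noise Diffusions.** The cube-root time scale at a noisy saddle-node is classical (Sigeti & Horsthemke, 1989), as are exponential exit times from a well (Freidlin & Wentzell, 2012). We prove the versions that we need.

## 3. Formulation

**Training Objective.** Let the data $x\sim\mu$ have compact support $K\subset\mathbb R^d$, and let $z=x+t\epsilon$ with $\epsilon\sim\mathcal N(0,I)$. The network predicts $\epsilon$ from $z$ alone, so its effective target is $R(z)=\mathbb E[\epsilon\mid z]$. We take $t$ log-uniform and let its range increase to $(0,\infty)$. Integrating out $t$ gives, for $z\notin K$,

$$R(z)=c_d\int\frac{z-x}{|z-x|}\,\pi(dx\mid z),\qquad \pi(dx\mid z)\propto|z-x|^{-d}\mu(dx).\tag{1}$$

Here $c_d=\mathbb E|\epsilon|\in[\sqrt{d-1},\sqrt d]$. We set $R=0$ on $K$. Thus $|R|\le c_d$ everywhere.

**Sampling.** In these coordinates, the family interpolating between DDIM (Song et al., 2021) and DDPM (Ho et al., 2020) is

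$$z_{i+1}=z_i+\Big(\sqrt{t_{i+1}^2-\zeta_i^2}-t_i\Big)R(z_i)+\zeta_i\tilde\epsilon_i,\qquad \zeta_i=\lambda t_{i+1}\sqrt{1-t_{i+1}^2/t_i^2}.\tag{2}$$

Write the schedule as $t_\tau=Te^{-\tau}$. For every $\lambda\ge0$, the small-step form of (2) is

$$dZ_\tau=-(1+\lambda^2)\,t_\tau R(Z_\tau)\,d\tau+\sqrt2\,\lambda t_\tau\,dW_\tau .\tag{3}$$

Unless stated otherwise, $Z_0\sim\mu*\mathcal N(0,T^2I)$. For $\lambda>0$, Girsanov's theorem gives a unique weak solution. For $\lambda=0$ we allow any Filippov solution. Since $R$ is bounded, the output $Z_\infty$ exists. Its *residual noise* is

$$S_\mu=\frac{\operatorname{dist}(Z_\infty,K)}{T\sqrt d}.\tag{4}$$

For the single data point $\mu=\delta_0$, we write $Z^0$ and $S$ in place of $Z$ and $S_\mu$. Limits are taken as $d\to\infty$ with $\lambda$ fixed. The constants $c,C>0$ may depend on $\lambda$.

## 4. Analysis of Stochasticity

We begin with a symmetry of the sampler and solve the single-point case. We then pass to general data and to variance-preserving inputs.

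### 4.1. A Symmetry of the Sampler

**Statement 1 (Duality).** *For $\lambda>0$ and any time-independent field $R$, the parameters $(\lambda,T)$ and $(1/\lambda,\lambda^2T)$ define the same equation (3).*

Indeed, $(1+\lambda^{-2})\lambda^2t=(1+\lambda^2)t$ and $\lambda^{-1}\lambda^2t=\lambda t$.

The steps are therefore consistent with two schedules, $t_\tau$ and $\lambda^2t_\tau$. A conditional network is told which one is meant, and an unconditional network is not. DDPM is the only sampler for which they coincide.

### 4.2. Residual Noise for a Single Data Point

Let $u_\tau=|Z^0_\tau|/(t_\tau\sqrt d)$ be the ratio of the actual noise level to the scheduled one, so that $S=\lim_\tau e^{-\tau}u_\tau$. Itô's formula gives

$$du=F_d(u)\,d\tau+\sqrt{2\varepsilon}\,dB,\qquad F_d(u)=u-\alpha+\frac\beta u,\tag{5}$$

where $\alpha=(1+\lambda^2)c_d/\sqrt d$, $\beta=\lambda^2(1-1/d)$ and $\varepsilon=\lambda^2/d$. On compact subsets of $(0,\infty)$, we have $F_d=F+O(1/d)$ with

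$$F(u)=\frac{(u-1)(u-\lambda^2)}{u}.\tag{6}$$

The two zeros are the two schedules of Statement 1.

**Statement 2 (Three regimes).**

*(a) If $0\le\lambda<1$, then with $G\sim\mathcal N(0,1)$,*

$$\sqrt d\,S^{1-\lambda^2}\Rightarrow C_\lambda\max(G,0),\qquad C_\lambda=(1-\lambda^2)^{-\lambda^2}\sqrt{\frac{1+\lambda^2}{2(1-\lambda^2)}}.$$

*(b) If $\lambda=1$, then $d^{-1/3}\log(1/S)\Rightarrow\mathcal T$. Here $\mathcal T\in(0,\infty)$ is the explosion time of*

$$dU_s=U_s^2\,ds+\sqrt2\,dB_s,\qquad U_0=0.$$

*(c) If $\lambda>1$, then in probability,*

$$\frac1d\log\log\frac1S\to\Delta(\lambda):=\frac{\lambda^2-\lambda^{-2}}2-2\log\lambda>0.$$

*(Proof in Appendix A.)*

Below the threshold, a fluctuation of size $d^{-1/2}$ decides the outcome. A sample that is slightly too clean moves to the second schedule. A sample that is slightly too noisy falls further behind, because the steps shrink while the network's output cannot grow.

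The proof also gives the effect of a fixed mismatch. If $u_0=y>\max(1,\lambda^2)$, then $S$ converges in probability to

$$\Phi_\lambda(y)=\left(\frac{y-1}{(y-\lambda^2)^{\lambda^2}}\right)^{1/(1-\lambda^2)},\qquad \Phi_1(y)=(y-1)e^{-1/(y-1)}.\tag{7}$$

For $y<\max(1,\lambda^2)$, the limit is $\Phi_\lambda(y):=0$.

### 4.3. General Data

We say that $K$ has *doubling dimension* at most $k$ if every ball of the metric space $K$ is covered by $2^k$ balls of half the radius. Any set of $N$ points qualifies with $k=\log_2N$. We assume nothing about separation, smoothness or the weights of $\mu$.

**Statement 3 (Reduction to a single data point).** *There are absolute constants $c_0,d_0>0$ such that, for $\lambda>0$, $d\ge d_0$, $k\le c_0d$ and all $L\ge0$,*

$$\mathrm{KL}\big(\mu*\mathrm{Law}(Z_L^0)\,\big\|\,\mathrm{Law}(Z_L)\big)\le C\,(1+L)^2\,\frac{(k+\log d)^3}{d}.\tag{8}$$

*Starting $Z$ from $\mathcal N(0,T^2I)$ adds at most $\mathbb E|x|^2/(2T^2)$ to the bound. (Proof in Appendix B.)*

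The usual comparison with $\mu*\mathcal N(0,t_L^2I)$ cannot describe a sampler that leaves its schedule. The reference law in (8) already contains the instability, so the bound has no factor exponential in $L$.

**Statement 4 (Threshold for general data).** *Let $\mu$ and $T$ depend arbitrarily on $d$, with $k^3\log^2d=o(d)$.*

*(a) For $0<\lambda<1$, the limit law of Statement 2(a) holds for $S_\mu$. For $\lambda=0$, there is a coupling with $\sqrt d\,S_\mu\ge\sqrt d\,S-o_P(1)$.*

*(b) For $\lambda\ge1$, the output can be coupled with an exact sample $X\sim\mu$ so that $|Z_\infty-X|/(T\sqrt d)=o_P(d^{-A})$ for every $A$.*

*(c) Suppose also that $k=o(d^{1/9})$. Then Statement 2(b) holds for $S_\mu$ when $\lambda=1$, and $d^{-1/3}\log(1/S_\mu)\to\infty$ in probability when $\lambda>1$.*

*With no assumption on $k$, and for every $\lambda$, there is a coupling with $S_\mu\ge S-\operatorname{diam}(K)/(T\sqrt d)$. (Proof in Appendix B.4.)*

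On such low-dimensional data, the error is thus superpolynomially small **if and only if $\lambda\ge1$**.

The last assertion applies to every distribution on $[-1,1]^d$. If $\lambda<1$ and $T\gg d^{1/(2-2\lambda^2)}$, the per-pixel distance from the output to the data diverges with probability at least $\frac12-o(1)$.

### 4.4. Variance-Preserving Inputs

The DDIM network of Sun et al. is trained on $ax+b\epsilon$, where $a=(1+t^2)^{-1/2}$ and $b=at$. Let $R_{\rm VP}$ be its effective target for the log-uniform weight $db/b$ on $(0,1)$. The sampler is (3) with $R(Z_\tau)$ replaced by $R_{\rm VP}(a(t_\tau)Z_\tau)$.

**Statement 5 (The same three regimes).** *Let $\mu=\delta_x$ with $|x|^2=\sigma^2d$, and fix $\sigma\in(0,1]$ and $T$. The residual noise of this sampler satisfies Statement 2(a), with a different positive constant, and Statement 2(b). For $\lambda>1$, it is at most $\exp(-e^{cd})$ with probability tending to one. (Proof in Appendix C.)*

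**Discussions.** The threshold is also visible at finite step sizes. Put $q_i=t_{i+1}/t_i$ and $\rho_i=\sqrt{1-\lambda^2(1-q_i^2)}$. For a single point and $d\to\infty$, one step of (2) gives

$$u_{i+1}^2=\big(\rho_i+(u_i-1)/q_i\big)^2+1-\rho_i^2 .$$

A small mismatch is multiplied by $\rho_i/q_i$, and $\rho_i^2-q_i^2=(1-\lambda^2)(1-q_i^2)$. On every grid, the multiplier equals one exactly at DDPM.

## 5. A Stable Sampler with No Extra Noise

Fix $0<\lambda<1$ in the setting of Section 3. Keep the network, the steps and the injected noise unchanged, and multiply only the *initial* noise by $\lambda^2$.

By Statement 1, this is the correctly initialized sampler with parameters $(1/\lambda,\lambda^2T)$. All our results above the threshold apply to it. For a single point, its residual noise drops from a power of $d$ to

$$\exp\big(-e^{(\Delta(1/\lambda)+o_P(1))d}\big).$$

The stable and unstable samplers solve the same equation and inject the same noise. In this model, cancellation among noise injections therefore cannot by itself explain which sampler succeeds. The outcome depends on the equilibrium at which the sampler starts.

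## 6. Comparison with Reported Experiments

We ran no experiments. The table places the FID increases reported by Sun et al. beside the residual noise (7) for an illustrative mismatch of 10%.

| $\lambda$ | 0 | 0.2 | 0.4 | 0.6 | 0.8 | 1 |
|---|---|---|---|---|---|---|
| FID increase, cosine schedule | 31.58 | 27.74 | 18.81 | 9.88 | 4.76 | 2.38 |
| FID increase, linear schedule | 36.91 | 31.95 | 23.63 | 13.37 | 4.46 | 2.78 |
| $\Phi_\lambda(1.1)$ | 0.100 | 0.091 | 0.065 | 0.032 | 0.007 | $5\times10^{-6}$ |

The rows have a similar shape. Sun et al. also describe failed samples as either overshooting or undershooting, which is consistent with the two directions of escape in Statement 2(a). This comparison is only qualitative: the mismatch was chosen by hand, and FID does not measure residual noise directly.

## 7. Discussion and Conclusion

Removing noise conditioning leaves the sampler with two consistent schedules. They exchange stability at DDPM, which makes it the least stochastic member of its family with superpolynomially small error.

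We have not determined how far the conditions on $k$ can be relaxed. The exact rate in Statement 2(c) and the variance-preserving result are proved only for a single point. We have also not studied how the initial mismatch depends on the behavior of a model at high noise, which matters when comparing DDIM with EDM or Flow Matching.

The analysis suggests two tests that need no retraining. One is to continue the sweep beyond $\lambda=1$. The other is to shrink the initial noise for a network with unscaled inputs.

## Appendix A. Proof of the Three Regimes

Write $u^*=\max(1,\lambda^2)$, $\kappa=1-\lambda^2$ and $\Phi=\Phi_\lambda$. For $\lambda>0$, the law of $Z^0$ on bounded intervals is equivalent to that of a time-changed Brownian motion, so $u$ never hits zero. Also, $\sqrt d\,(u_0-1)\Rightarrow\mathcal N(0,\frac12)$.

Since $|R|\le\sqrt d$, at any finite stopping time $\eta$ we have

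$$\mathbb E\big[\,|Z_\infty-Z_\eta|\;\big|\;\mathcal F_\eta\big]\le(1+\lambda+\lambda^2)\,t_\eta\sqrt d.\tag{9}$$

**Lemma 1.** *Fix $y>0$ with $y\neq u^*$, and let $\eta$ be a stopping time. On the event $\{\eta<\infty,\ u_\eta=y\}$, we have $e^\eta S=\Phi(y)+o_P(1)$.*

*Proof.* By (9), $e^\eta S$ differs from $e^{-s}u_{\eta+s}$ by at most $Ce^{-s}$ in conditional mean. If $\lambda=0$ and $y<1$, the drift is negative at $y$, so $u$ stays below $y$ and the claim follows.

Otherwise, let $\bar u'=F(\bar u)$ with $\bar u_0=y$. On bounded intervals, $\bar u$ stays in a compact subset of $(0,\infty)$, and Grönwall's inequality gives $u_{\eta+s}\to\bar u_s$ in probability. It remains to compute $\lim_s e^{-s}\bar u_s$.

If $y<u^*$, then $\bar u$ is bounded and the limit is zero. If $y>u^*$, then $\bar u_s\to\infty$. Differentiating (7) gives $\Phi'F=\Phi$, so $\Phi(\bar u_s)=e^s\Phi(y)$. Since $\Phi(u)/u\to1$, the limit is $\Phi(y)$. ∎

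### A.1. Below the Threshold

For $u>\lambda^2$, let $\Psi(u)=(u-1)(u-\lambda^2)^{-\lambda^2}$. Then $\Psi'F=\kappa\Psi$, $\Psi'(1)=\kappa^{-\lambda^2}$, and $\Psi=\Phi^\kappa$ on $(1,\infty)$.

Fix $0<\delta<\kappa$, and let $\eta$ be the first time that $|u-1|\ge\delta$. We discard the event $\eta=0$, whose probability vanishes. Set $Y_\tau=\sqrt d\,e^{-\kappa\tau}\Psi(u_\tau)$, with $Y_\eta=0$ if $\eta=\infty$. Itô's formula gives

$$Y_\eta=Y_0+\sqrt2\,\lambda\int_0^\eta e^{-\kappa\tau}\Psi'(u_\tau)\,dB_\tau+O(d^{-1/2}).\tag{10}$$

On bounded intervals, $u\to1$ uniformly in probability. By the Itô isometry and dominated convergence, the integral differs from $\Psi'(1)\int_0^\infty e^{-\kappa\tau}dB_\tau$ by $o_P(1)$. Hence $Y_\eta$ converges to a centered Gaussian of variance

$$\Psi'(1)^2\Big(\frac12+\frac{\lambda^2}\kappa\Big)=C_\lambda^2.$$

In particular, $\mathbb P(\eta=\infty)\to0$.

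Now apply Lemma 1. If $u_\eta=1+\delta$, then $Y_\eta>0$ and $\sqrt d\,S^\kappa=(1+o_P(1))Y_\eta$. If $u_\eta=1-\delta$, then $Y_\eta<0$ and $\sqrt d\,S^\kappa=o_P(1)|Y_\eta|$. This proves (a).

### A.2. At the Threshold

Let $\lambda=1$ and $U^d_s=d^{1/3}(u_{d^{1/3}s}-1)$. Then $U^d_0\to0$ in probability, and while $U^d$ is bounded,

$$dU^d=\Big(\frac{(U^d)^2}{1+d^{-1/3}U^d}+O(d^{-1/3})\Big)ds+\sqrt2\,dB.$$

Drive $U$ by the same Brownian motion. Grönwall's inequality gives uniform convergence on bounded time intervals, up to the exit from any bounded set. The process $U$ dominates $\sqrt2B$, so it reaches any level $A>0$, and it crosses that level immediately. The hitting time of $A$ by $U^d$ therefore converges to the hitting time $\mathcal T_A$ by $U$. Moreover, $\mathcal T_A\uparrow\mathcal T$.

Take $A\ge9$ and restart $u$ at $1+Ad^{-1/3}$. While $\sqrt A\,d^{-1/3}\le u-1\le1$, the drift of $1/(u-1)$ is

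$$-\frac{F_d(u)}{(u-1)^2}+\frac2{d(u-1)^3}\le-\frac12+O(d^{-1/3})+2A^{-3/2}\le-\frac14.$$

Its initial value is $d^{1/3}/A$. By optional stopping, the mean exit time from this interval is at most $4d^{1/3}/A$. The probability of leaving at the lower end is at most $A^{-1/2}$.

Let $\eta$ be the time at which $u$ hits 2. These bounds show that $d^{-1/3}\eta$ is tight. Letting $d\to\infty$ and then $A\to\infty$ gives $d^{-1/3}\eta\Rightarrow\mathcal T$, so $\mathcal T$ is finite. Lemma 1 gives $\log(1/S)=\eta+O_P(1)$, proving (b).

### A.3. Above the Threshold

Let $\eta$ be the hitting time of $u^*+1$, and define

$$h(u)=\frac1\varepsilon\iint_{0<y'<y<u}\exp\Big(-\frac1\varepsilon\int_{y'}^yF_d\Big)\,dy'\,dy .$$

This function is nonnegative and increasing, and $\varepsilon h''+F_dh'=1$. Thus $h(u_{\tau\wedge\eta})-\tau\wedge\eta$ is a martingale. For any starting point $u_0\le y_0:=(1+u^*)/2$, it follows that

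$$\mathbb E\eta\le h(u^*+1),\qquad \mathbb P(\eta\le\tau)\le\frac{h(y_0)+\tau}{h(u^*+1)}.\tag{11}$$

The function $F$ is negative exactly on $(1,\lambda^2)$, and direct integration gives $-\lambda^{-2}\int_1^{\lambda^2}F=\Delta(\lambda)$. Bounding $-F_d$ by its positive part shows that

$$\limsup_d\frac{\log h(u)}d\le\lambda^{-2}\int_0^u\max(-F,0).$$

The right side is less than $\Delta(\lambda)$ at $u=y_0$ and equals $\Delta(\lambda)$ at $u=u^*+1$. In the latter case, restricting $(y',y)$ to small neighborhoods of $(1,\lambda^2)$ gives a matching lower bound.

Since $\mathbb P(u_0\le y_0)\to1$, (11) and Markov's inequality give $d^{-1}\log\eta\to\Delta(\lambda)$ in probability. Lemma 1 again gives $\log(1/S)=\eta+O_P(1)$, proving (c). ∎

## Appendix B. Proof of the Reduction

We compare $Z$ with $X+Z^0$, where $X\sim\mu$ is independent of $Z^0$. Conditioned on the current position, both drifts are averages of the same unit vectors, with different weights. Lemmas 2 and 3 will show that the weights are close. Put $m=k+\log d$.

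### B.1. Regularity of the Radial Law

**Lemma 2.** *For $\lambda>0$ and $d\ge12$, the variable $\log|Z^0_\tau|$ has an absolutely continuous density $g$, with Fisher information $I=\int(g')^2/g\le Cd(1+\tau)$.*

*Proof.* By (5), the drift of $u^{-4}$ is

$$-4u^{-4}+4\alpha u^{-5}-(4\beta-20\varepsilon)u^{-6}\le-4u^{-4}+C.$$

Since $\mathbb Eu_0^{-4}\le C$, localization gives $\sup_\tau\mathbb Eu_\tau^{-4}\le C$.

We use an integration by parts of the type introduced by Bismut (1984). Let $N_0=d\cdot u_0-(d-1)/u_0$, the negative score of $u_0$, and set

$$N_\tau=e^{-\tau}N_0+\frac\beta{\sqrt{2\varepsilon}}\int_0^\tau e^{s-\tau}u_s^{-2}\,dB_s .$$

Let $J_s=\exp\int_s^\tau F_d'(u_r)\,dr\le e^{\tau-s}$. Then $\partial u_\tau/\partial u_0=J_0$, and the Malliavin derivative of $u_\tau$ at time $s$ is $\sqrt{2\varepsilon}J_s$. For $\phi\in C_c^\infty(0,\infty)$ and square-integrable adapted $\gamma$, Gaussian integration by parts (Nualart, 2006, §1.3) states that

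$$\mathbb E\Big[\phi(u_\tau)\int_0^\tau\gamma_s\,dB_s\Big]=\sqrt{2\varepsilon}\;\mathbb E\Big[\phi'(u_\tau)\int_0^\tau J_s\gamma_s\,ds\Big].$$

To justify this for our singular drift, replace $1/u$ near zero by a smooth, Lipschitz, nonincreasing function. The bound on $J$ is uniform, so dominated convergence removes the cutoff.

Put $j_s=e^{s-\tau}J_s=\exp(-\beta\int_s^\tau u_r^{-2}dr)$. Integrating by parts in $u_0$ as well, we obtain

$$\mathbb E[\phi(u_\tau)N_\tau]=\mathbb E\Big[\phi'(u_\tau)\Big(j_0+\int_0^\tau\beta u_s^{-2}j_s\,ds\Big)\Big]=\mathbb E\phi'(u_\tau).$$

Taking $\phi(u)=u\psi(\log u)$ gives $\mathbb E\psi'(\log u_\tau)=\mathbb E[\psi(\log u_\tau)(u_\tau N_\tau-1)]$. Hence the density is absolutely continuous, and $I\le\mathbb E(u_\tau N_\tau-1)^2$.

Finally, let $V=(u^2+1+\lambda^2)N^2$. Using $\beta+\varepsilon=\lambda^2$, its drift is

$$-2(\alpha u+1)N^2+\frac{4\beta N}u+\frac{\beta^2(u^2+1+\lambda^2)}{2\varepsilon u^4}\le Cd\,(1+u^{-4}).$$

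Chi-squared moments give $\mathbb E(u_0N_0)^2=2d+1$ and $\mathbb EN_0^2\le3d$. Localization and Fatou's lemma now yield $\mathbb EV_\tau\le Cd(1+\tau)$. ∎

### B.2. Geometry of the Support

Choose measurably a nearest point $\hat x(z)\in K$. For $x\in K$ and $z\notin K$, write

$$r=|z-x|,\quad r_0=|z-\hat x|,\quad n=\frac{z-x}r,\quad n_0=\frac{z-\hat x}{r_0},\quad\Gamma=\log\frac r{r_0}\ge0.$$

Let $\omega=C_1\sqrt{m/d}$ for a large absolute constant $C_1$. Choose $c_0\le1/100$ and $d_0$ so that $\omega\le1/4$. Call $(x,z)$ *good* if $|n-n_0|\le4\omega$ and $\Gamma\le4\omega^2$, and *bad* otherwise.

**Lemma 3.** *Fix $x\in K$ and $r>0$, and let $z=x+r\theta$ with $\theta$ uniform on the unit sphere. Then $\mathbb P(\mathrm{bad})\le d^{-10}$, and $\mathbb P(\Gamma\ge j)\le e^{-jd/4}$ for all $j\ge1$.*

*Proof.* The set $K\cap B(x,\rho)$ is covered by $(2\rho/\delta)^k$ balls of radius $\delta\le\rho$. The process $x'\mapsto\langle\theta,x'-x\rangle$ has sub-Gaussian increments at scale $C|x'-x''|/\sqrt d$. Dudley's inequality in tail form (Vershynin, 2018, Theorem 8.1.6) therefore bounds its supremum on this set by $C\rho(\sqrt k+s)/\sqrt d$, with probability at least $1-2e^{-s^2}$.

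Take $s^2=11\log d$ and a union bound over dyadic radii between $r/\sqrt d$ and $4r$. With probability at least $1-d^{-10}$,

$$\langle\theta,x'-x\rangle\le\omega\max(|x'-x|,\omega r)\qquad\text{for all }x'\in K\cap B(x,2r).$$

The distance $\delta=|\hat x-x|$ is at most $2r$, so

$$0\le r^2-r_0^2=2r\langle\theta,\hat x-x\rangle-\delta^2\le2r\omega\max(\delta,\omega r)-\delta^2 .$$

It follows that $\delta\le2\omega r$ and $r_0^2\ge(1-4\omega^2)r^2$. Since $|n-n_0|\le2\delta/r$, the pair is good.

If $r_0\le e^{-j}r$, then $z$ lies within $2e^{-j}r$ of one of at most $(4e^j)^k$ fixed points. A ball of radius $\rho<1$ contains at most a fraction $\rho^{d-1}$ of the unit sphere. The probability is thus at most $(4e^j)^k(2e^{-j})^{d-1}\le e^{-jd/4}$. In particular, $z\notin K$ almost surely. ∎

### B.3. Proof of Statement 3

We use the mimicking theorem (Gyöngy, 1986; Brunick & Shreve, 2013). Consider an Itô process with bounded drift and a deterministic, bounded, uniformly nondegenerate diffusion coefficient. Its one-time marginals are those of a weak solution of the SDE whose drift is the conditional mean of the original drift given the current position.

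Apply this to $\tilde Z=X+Z^0$ on $[0,L]$. The resulting SDE is (3) with $R$ replaced by $\tilde R_\tau(z)=c_d\,\mathbb E[n\mid\tilde Z_\tau=z]$. By Girsanov's theorem and data processing, the divergence in (8) is at most

$$\frac{(1+\lambda^2)^2}{4\lambda^2}\int_0^L\mathbb E\big|\tilde R_\tau(\tilde Z_\tau)-R(\tilde Z_\tau)\big|^2\,d\tau.\tag{12}$$

A Gaussian start adds the initial divergence, which is at most $\mathbb E|x|^2/(2T^2)$ by convexity.

**Comparing the weights.** Fix $\tau$, and let $g$ and $I$ be as in Lemma 2. Define

$$\Lambda(dx,dz)=\mu(dx)\,|z-x|^{-d}\,dz\,/\,|\mathbb S^{d-1}|.$$

In the coordinates $z=x+e^\ell\theta$, this is the product of $\mu$, Lebesgue measure in $\ell$, and the uniform law of $\theta$. Its conditional law given $z$ is $\pi(\cdot\mid z)$ from (1). Write $\langle\cdot\rangle$ for averages under $\pi(\cdot\mid z)$.

By rotation invariance, $(X,\tilde Z_\tau)$ has density $p=g(\log r)$ with respect to $\Lambda$. Its posterior is $\tilde\pi=p\,\pi/\langle p\rangle$. Subtracting $n_0(z)$ from $n$ in both averages gives

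$$|\tilde R_\tau-R|\le\sqrt d\,\Big(4\omega\|\tilde\pi-\pi\|_1+2\tilde\pi(\mathrm{bad})+2\pi(\mathrm{bad})\Big).\tag{13}$$

**Bad pairs.** Let $g^*(\ell)=\sup_{|\ell'-\ell|\le1}g(\ell')$, and set

$$\mathcal B=\int_{\rm bad}\big(p+g^*(\log r_0)\big)\,d\Lambda .$$

The first summand contributes at most $d^{-10}$. For the second, split according to $\Gamma\in[j,j+1)$ and apply Lemma 3 at each $(x,\ell)$. Since

$$\int\sup_{|\ell'-\ell|\le2}g(\ell')\,d\ell\le4(1+\|g'\|_1)\le4(1+\sqrt I),$$

summing over $j\ge0$ gives $\mathcal B\le Cd^{-10}(1+\sqrt I)$.

Clearly $\mathbb E\,\tilde\pi(\mathrm{bad})\le\mathcal B$. On good pairs we have $p\le g^*(\log r_0)$, so $\langle p\rangle\le\langle p\mathbf 1_{\rm bad}\rangle+g^*(\log r_0)$. Multiplying by $\pi(\mathrm{bad})$ and integrating over $z$ gives $\mathbb E\,\pi(\mathrm{bad})\le\mathcal B$ as well.

**The main term.** The function $q=g(\log r_0)$ depends only on $z$. By Cauchy–Schwarz, and because the mean minimizes squared error,

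$$\langle p\rangle\,\|\tilde\pi-\pi\|_1^2\le4\big(\langle p\rangle-\langle\sqrt p\rangle^2\big)\le4\big\langle(\sqrt p-\sqrt q)^2\big\rangle.$$

On good pairs,

$$(\sqrt p-\sqrt q)^2\le4\omega^2\int_{\ell-4\omega^2}^{\ell}\big((\sqrt g)'\big)^2,$$

and the right side integrates over $\ell$ to $4\omega^4I$. On bad pairs, $(\sqrt p-\sqrt q)^2\le p+q$. Therefore $\mathbb E\|\tilde\pi-\pi\|_1^2\le16\omega^4I+4\mathcal B$.

Squaring (13) and using Lemma 2, we obtain

$$\mathbb E|\tilde R_\tau-R|^2\le Cd\,(\omega^6I+\mathcal B)\le C(1+\tau)\,m^3/d.$$

Substitution in (12) proves (8). ∎

### B.4. Proof of Statement 4

Let $\lambda>0$. Choose $L$ with $L/\log d\to\infty$ and $L^2m^3/d\to0$. In part (c), we can also require $L/d^{1/3}\to\infty$.

By (8) and Pinsker's inequality, there is a coupling with $Z_L=X+Z^0_L$ with probability $1-o(1)$. Applying (9) to both processes gives

$$|Z_\infty-X-Z^0_\infty|=O_P(e^{-L}T\sqrt d).$$

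The vector $Z^0_\infty$ is rotation invariant and independent of $X$. By Lemma 3,

$$S_\mu=(1+o_P(1))S+O_P(e^{-L}),\qquad\frac{|Z_\infty-X|}{T\sqrt d}=S+O_P(e^{-L}).$$

Parts (a)–(c) for $\lambda>0$ now follow from Statement 2.

For $\lambda=0$, write $Z_0=X+T\epsilon$. The path has length at most $c_dT$. By Lemma 3, with probability $1-o(1)$,

$$\sqrt d\,S_\mu\ge(1-4\omega^2)|\epsilon|-c_d.$$

Here $\omega^2|\epsilon|=o_P(1)$ and $\sqrt d\,S=\max(|\epsilon|-c_d,0)$, which completes (a).

For the last assertion, again write $Z_0=X+T\epsilon$, and let $\tilde u=|Z-X|/(t\sqrt d)$. Suppose $\lambda>0$. Since $|R|\le c_d$, the process $\tilde u$ satisfies (5) with an additional nonnegative drift. Let $u$ solve (5) with the same start and Brownian motion. As $F_d'\le1$, Grönwall's inequality for $\max(u-\tilde u,0)$ gives $\tilde u\ge u$. Hence $|Z_\infty-X|\ge T\sqrt d\,S$. For $\lambda=0$, this follows from the bound on path length. The triangle inequality finishes the proof. ∎

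## Appendix C. Proof for Variance-Preserving Inputs

Constants may now depend on $\sigma$ and $T$. Set

$$w=\frac{Z-x}t,\qquad u=\frac{|w|}{\sqrt d},\qquad v=\frac{\langle w,x\rangle}d,\qquad\xi=(u-1,v).$$

Note that $|v|\le u$.

**Growth of the target.** For an input $z\ne x$ and a candidate level $(a',b')$, the implied noise is $\epsilon'=(z-a'x)/b'$. Put $\rho=|z-x|/b'$ and $D=|z-x|+\sqrt d$. Then $\big||\epsilon'|-\rho\big|\le\sqrt d$, and the posterior density of $\rho$ is proportional to $\rho^{d-1}e^{-|\epsilon'|^2/2}$ on $(|z-x|,\infty)$.

The interval $[D,2D]$ contributes at least $D^de^{-9D^2/2}$ to the normalizer. For a large absolute constant $C$,

$$\int_{CD}^\infty\rho^de^{-\rho^2/8}\,d\rho\le D^{d+1}e^{-9D^2/2}.$$

Thus $|R_{\rm VP}(z)|\le C(\sqrt d+|z|)$. By Grönwall's inequality, (9) holds with right side $Ct_\eta(\sqrt d+|Z_\eta|)$, which suffices below.

**The drift.** For the input $ax+bw$, the implied noise is $Pw+Qx$, where

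$$P=\frac b{b'}\in(b,\infty),\qquad Q=\frac{b(1-P^2)}{aP+\sqrt{P^2-b^2}}.$$

The posterior of $P$ is proportional to $e^{-d\,H(P)}\,dP/P$, with

$$H(P)=-\log P+\tfrac12u^2P^2+vPQ+\tfrac12\sigma^2Q^2 .$$

When $\xi=0$ or $t=0$, the function $H$ has a unique, nondegenerate minimum at $P=1/u$, where $Q=0$. The bounds $|PQ|\le t(1+P^2)$ and $|Q|\le1/a+tP$ control the tails uniformly when $t|v|$ is small.

The implicit function theorem and Laplace's method therefore apply near any compact part of $\{\xi=0\}\cup\{t=0\}$. The minimizer is smooth in $(\xi,t)$, and the posterior means $\bar P,\bar Q$ equal the values at the minimizer up to $O(1/d)$.

We have $dw=[w-(1+\lambda^2)(\bar Pw+\bar Qx)]\,d\tau+\sqrt2\lambda\,dW$. So in this region, $\xi$ has noise coefficient $O(d^{-1/2})$ and drift $\mathbf F(\xi,t)+O(1/d)$, where $\mathbf F$ is smooth and

$$\mathbf F(\xi,t)=\Big(F(u),\ \big(1-\tfrac{1+\lambda^2}u\big)v\Big)+O(t|\xi|).\tag{14}$$

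The error has this form because it is smooth and vanishes both at $t=0$ and at $\xi=0$.

**Fluctuations.** Linearization and Grönwall's inequality show that, on bounded intervals, $\sqrt d\,\xi$ converges to a centered linear Gaussian diffusion $\Xi$. Its drift matrix is $\operatorname{diag}(\kappa,-\lambda^2)+O(e^{-\tau})$, and $\Xi_0\sim\mathcal N(0,\operatorname{diag}(\frac12,\sigma^2))$.

For small fixed $\delta$, let $\eta$ be the first time that $|u-1|\ge\delta$ or $t|v|\ge\delta$. Then $\eta\to\infty$ in probability. The second kind of exit requires $t\ge\delta/2$, so its probability vanishes.

Before $\eta$, (14) gives $\langle\xi,\mathbf F\rangle\le(\kappa+\lambda^2\delta+Ct)|\xi|^2$. Itô's formula then yields, for small $\delta$,

$$\mathbb E|\xi_{\tau\wedge\eta}|^2\le Cd^{-1}\exp\big((2\max(\kappa,0)+\tfrac14)\tau\big).\tag{15}$$

Lemma 1 remains valid at stopping times tending to infinity. Its proof used only (9) and the locally uniform convergence of the drift to $F$.

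**The case $\lambda<1$.** Equation (10) acquires an extra drift. By (14) and (15), its mean absolute value at time $\tau$ is at most $Ce^{-7\tau/8}$. Thus $Y_\eta-Y_\tau\to0$ in probability as $d\to\infty$ and then $\tau\to\infty$. It follows that $Y_\eta$ converges to the centered Gaussian $\Psi'(1)\lim_\tau e^{-\kappa\tau}\Xi^{(1)}_\tau$.

This limit is a linear functional of $\Xi_0$ plus an independent term, and we claim that the functional is nonzero. After rescaling by $e^{-\kappa\tau}$, the homogeneous equation has matrix $\operatorname{diag}(0,-1)+O(e^{-\tau})$. Its solution through $(1,0)$ at a large time $s$ has first coordinate tending to $1+O(e^{-s})\ne0$, which proves the claim. The variance is therefore positive, and Appendix A.1 concludes as before.

**The case $\lambda\ge1$.** By (15), $|\xi_{\log d}|=O_P(d^{-3/8})=o_P(d^{-1/3})$. After time $\log d$ we have $t\le T/d$, so the drift of $u$ is $F(u)+O(1/d)$ on compact subsets of $(0,\infty)$. For $\lambda=1$, these facts and Lemma 1 are all that Appendix A.2 uses.

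For $\lambda>1$, we have $(u-1)F(u)\le-c(u-1)^2$ when $|u-1|\le\delta$. For small $c'>0$, the process $\exp(c'd(u-1)^2)$ then has drift at most $C$ between times $\log d$ and $\eta$. It starts at $e^{o_P(d)}$. Optional stopping gives $\eta\ge e^{c'\delta^2d/2}$ with probability tending to one. The bound (9) at time $e^{c'\delta^2d/2}$ completes the proof. ∎
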